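# Multi-task Reinforcement Learning from Short Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent faces a sequence of tasks drawn from $C$ unknown Markov decision processes and is never told which one it is in. Brunskill and Li proved that transfer reduces its sample complexity of exploration if the MDPs are well separated, have bounded diameter, and each task is long enough to visit every state–action pair. We remove the separation assumption and reduce the required task length from linear to polylogarithmic in the number of state–action pairs. After a one-time cost that is polynomial in all parameters, including $C$, our algorithm makes a minimax optimal number of mistakes per task, up to logarithmic factors. We also prove that the diameter assumption cannot be dropped.

## 1 INTRODUCTION

Experience from earlier problems matters most when no single problem lasts long enough to be explored. A tutor has only a few lessons with each student, and must assemble its knowledge of student types from many brief encounters. The difficulty is that it does not know which encounters belong together.

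Brunskill and Li [2013] modelled such problems as $T$ tasks of $H$ steps, drawn independently from $C$ unknown MDPs with $S$ states and $A$ actions. They assumed diameter at most $D$, a gap $\Gamma$ between any two MDPs, and $H=\tilde\Omega(DSA/\Gamma^2)$. After an initial phase, their algorithm makes

$$\tilde O\left(\frac{V_{\max}}{\epsilon(1-\gamma)}\left(\frac{NV_{\max}^2\bar C}{\epsilon^2(1-\gamma)^2}+\frac{DC^2}{\Gamma^2}\right)\right)\tag{1}$$

mistakes per task, where $\bar C\ge C$ and $N$ bounds the number of successor states. Brunskill and Li [2015] lowered the per-task term to $\tilde O(CD/\Gamma^2)$. Both algorithms explore some tasks completely and then cluster them. The second paper observes that it is unclear how to transfer reliably without the long horizon or the diameter. For short tasks, the general results on latent MDPs are exponential in $C$ [Kwon et al., 2021, 2024].

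We address both assumptions. With bounded diameter, tasks of length polylogarithmic in $SA$ suffice to learn all the MDPs at polynomial cost, and no gap is needed. Each later task then costs

$$\tilde O\left(C\min\left\{\frac D{\Gamma^2},\ \frac{1+\min\{D,V_{\max}\}}{\epsilon^2(1-\gamma)^2}\right\}\right)$$

mistakes, which is optimal. Without bounded diameter, two well-separated MDPs can force $\Omega(\min\{S,\sqrt H\})$ mistakes per task, however many tasks have been seen.

## 2 PRELIMINARIES

The MDPs in the unknown set $\mathcal M$ share their states, actions and discount factor $\gamma$. Each has its own start distribution, transitions, and rewards in $[0,1]$. Optimal values are at most $V_{\max}\le1/(1-\gamma)$.

Let $V^{\mathbf A}_t$ be the expected discounted return of algorithm $\mathbf A$ from step $t$ of a task, if that task were continued forever. The expectation is conditional on the task's MDP and on everything up to and including the choice of $a_t$. Step $t$ is a *mistake* if $V^*(s_t)-V_t^{\mathbf A}>\epsilon$. For deterministic algorithms this is the usual definition [Kakade, 2003].

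The agent randomly rounds each reward to a bit $b$ with the same mean. A pair $x=(s,a)$ then produces one of $2S$ *outcomes* $(b,s')$. A *model* $M$ consists of a start distribution and outcome distributions $M(\cdot\mid x)$. From now on $N$ also denotes a model. Write

$$d_x(M,N)=\mathrm{TV}\big(M(\cdot\mid x),N(\cdot\mid x)\big),\qquad d(M,N)=\max_x d_x(M,N).$$

A model has *diameter* at most $D$ if, for each target state, some stationary deterministic policy reaches it from every state in at most $D$ expected steps [Jaksch et al., 2010]. We take $D$ to be a positive integer. The model's *navigation policy* for $x=(s,a)$ follows this policy to $s$ and plays $a$ there. By Markov's inequality, it plays $x$ within $2D$ steps with probability at least $1/2$.

Let $p_{\min}$ be a lower bound on the task probabilities, and put $K=\lceil1/p_{\min}\rceil\ge C$. An *instance* $\Theta$ is a mixture of models of diameter at most $D$, with weights $p_N\ge1/K$. The distance between two instances is the Hausdorff distance under $d$ between their sets of models.

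For a path $v$ of pairs and outcomes, $M(v)$ is the product of its outcome probabilities. For a history that begins at the start of a task, we include the start probability. Put $\Theta(h)=\sum_Np_NN(h)$, and let $P^\pi_\Theta$ be the law of a task under policy $\pi$.

The notation $\tilde O$ hides polylogarithmic factors in $S,A,K,D,T,1/\epsilon,1/(1-\gamma)$ and $1/\delta$.

## 3 PAC-MDP MULTI-TASK RL WITH SHORT TASKS

We keep the two-phase design of Brunskill and Li [2013], but replace both phases. The algorithm may be given a gap $\Gamma$, with $\Gamma=0$ meaning that none is assumed. Define

$$W=1+\min\{D,V_{\max}\},\qquad \rho_0=\frac{\epsilon(1-\gamma)}{1600W},\qquad \rho=\max\{\Gamma/2,\rho_0\}.$$

The remaining parameters are set in Section 3.3.

### 3.1 PHASE ONE

Each task in this phase begins with a short experiment and then runs single-task R-max. There are three stages.

**Stage 1: learning to navigate.** Call a finitely supported distribution $\mu$ over instances *settled* if every deterministic, possibly history-dependent, $H_0$-step policy $\pi$ satisfies

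$$\mathbb E_{\Theta,\Psi\sim\mu}\,\mathrm{TV}(P^\pi_\Theta,P^\pi_\Psi)\le\xi,\tag{2}$$

where $\Theta$ and $\Psi$ are independent. The basic routine keeps a posterior over a finite net of instances. While the posterior is unsettled, it runs a policy that violates (2) on a new task. It then outputs a posterior sample. Lemma 4 turns this routine into a prior-free procedure that returns at most $C$ coarse models, called *guides*.

Guides let the agent request a sample at any pair $x$. It runs the current guide's navigation policy in attempts of $2D$ steps until $x$ is played. After $\ell$ consecutive failed attempts, it abandons that guide for the rest of the task and takes the next one.

**Stage 2: learning to recognize tasks.** A *feature* is a pair $x$ together with a set $E$ of outcomes. Its value in $M$ is $M(E\mid x)$. The agent grows a list of features called *anchors*, initially empty. The *signature* of a model is its vector of anchor values. Distances between signatures are in the maximum norm.

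Put $r=\rho/(28\log_2(2K))$. A task's signature is measured to accuracy $r$ using $\tilde O(r^{-2})$ samples per anchor. A round proceeds as follows.

1. For each $x$, use $\tilde O(K^2S)$ new tasks. In each, measure the signature and draw $\lceil r^{-2}\ln(16K)\rceil$ further samples at $x$.
2. Call $(v,z)$ *popular* for $(x,E)$ if it is within $r$ of (measured signature, observed frequency of $E$) in at least a $1/(2K)$ fraction of those tasks.
3. If some feature has popular points $(v,z),(v',z')$ with $\|v-v'\|\le10r$ and $|z-z'|>\rho$, add one such feature as an anchor and start a new round. Otherwise stop.

**Stage 3: pooling samples.** Measure the signatures of $\tilde O(K)$ tasks. Keep a maximal subset whose pairwise distances exceed $2r$, and call its members *centers*. A task *matches* center $v$ if its measured signature is within $4r$ of $v$.

For each $x$, use $\tilde O(KS/\rho_0^2)$ new tasks, measuring the signature and drawing one sample at $x$ in each. Let $\hat M_v(\cdot\mid x)$ be the empirical distribution of the samples from tasks that match $v$.

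### 3.2 PHASE TWO

If $D/\rho^2\le W/(\epsilon^2(1-\gamma)^2)$, the agent measures each new task's signature, picks a matching center $v$, and follows an optimal policy of $\hat M_v$. Otherwise it runs Algorithm 1. There $V_i$ is the optimal value function of $\hat M_i$, $\epsilon_0=\epsilon(1-\gamma)/100$, and $\lambda=\epsilon_0/W$.

**Algorithm 1 (Optimistic elimination).** Activate the models whose $V_i$ has span (maximum minus minimum) at most $W$. Set all scores $Z_{ij}$ to $1$. At step $t$:

1. Let $F_t=\max_{i\text{ active}}V_i$, and let $i_t$ attain this maximum at $s_t$. Play an optimal action of $\hat M_{i_t}$. If no model is active, put $F_t=0$ and act arbitrarily.
2. Let $\Delta_t=F_t(s_t)-b_t-\gamma F_t(s_{t+1})$, a function of the outcome.
3. For each $j$, active or not, such that $\hat M_j$ gives $\Delta_t-2\lambda\Delta_t^2$ an expectation of at least $2\epsilon_0$, multiply $Z_{i_tj}$ by $(1+\lambda\Delta_t)e^{-\lambda\epsilon_0}$.
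4. Deactivate $i_t$ if some $Z_{i_tj}$ exceeds $1/\delta'$.

### 3.3 ADDITIONAL ALGORITHM DETAILS

Set $\alpha=1/(96D)$ and $\beta=c\alpha/(DK^2)$, where $c$ is a sufficiently small absolute constant. Then set

$$m=\lceil K/\beta\rceil,\qquad \eta=\beta^2/K,\qquad G=mSA/\beta,\qquad \xi=\frac{\beta\eta}{(mGK)^2},$$

$$n=\left\lceil\frac{m^2\ln(2S)}{\beta^2}\right\rceil,\qquad J=\left\lceil\frac{mK\ln(2/\xi)}{\beta\eta^2}\right\rceil,\qquad H_0=2DnmJ.$$

The analysis uses polynomially many high-probability events. We give each a failure probability $\delta'$, equal to $\delta$ divided by a sufficiently large polynomial in the parameters, so that all hold together with probability $1-\delta$. Finally, $\ell=\lceil4\ln(1/\delta')\rceil$.

## 4 ANALYSIS

Our assumptions are as follows. The third is optional.

1. Tasks are independent and identically distributed, and each MDP in $\mathcal M$ has probability at least a known $p_{\min}$.
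2. Each MDP in $\mathcal M$ has diameter at most a known $D$.
3. If $\Gamma>0$, then any two MDPs in $\mathcal M$ have a pair at which their vectors of transition probabilities and mean reward differ by more than $\Gamma$ in $\ell_2$.

The $\ell_2$ difference at $x$ is at most $\sqrt3\,d_x$, so the third assumption gives $d>\Gamma/2$ between distinct MDPs.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. There are*

$$H_0=O\big(D^{23}K^{29}\ln^2(2SADK)\big),\qquad H_1=\tilde O(CD/\rho^2)$$

*such that, whenever $H\ge\max\{H_0,H_1\}$, with probability at least $1-\delta$ the algorithm makes at most*

$$B+T\cdot\tilde O\left(C\min\left\{\frac D{\Gamma^2},\ \frac W{\epsilon^2(1-\gamma)^2}\right\}\right)$$

*mistakes. Here $B$ does not depend on $H$ and is polynomial in $S,A,K,D,1/\epsilon,1/(1-\gamma)$ and $\ln(T/\delta)$.*

The factor $SA$ in the earlier horizon requirement has become $C$, at the price of the threshold $H_0$. A task has at most $H$ mistakes, so for **every** $H$ the total is at most $B+T(H_0+\tilde O(CD/\rho^2))$. Thus a per-task cost polylogarithmic in $SA$ needs neither a gap nor a horizon assumption.

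The per-task term improves (1) and is never worse, up to logarithms, than that of Brunskill and Li [2015]. The improvement has limits. The one-time cost $B$ is a larger polynomial than that of Brunskill and Li [2013]. Our horizon condition is weaker than theirs only when $SA$ exceeds a polynomial in $DK$, whose exponents we have not optimized. Stage 1 is not computationally efficient.

The main work is to show that a settled posterior is concentrated. This is not immediate, because (2) concerns policies chosen independently of the instance, while the policy that exposes an instance depends on it. Guessing many informative pairs along one trajectory would be exponentially costly. Lemma 2 shows that guessing two at a time is enough.

When $M$ generates the data, write $\Lambda_N(v)=N(v)/M(v)$.

**Lemma 1.** *Run any policy in $M$, and cut the run into $J$ consecutive windows of fixed lengths. Choose a window uniformly, and let $h$ be the history before it. For any model $N$, the probability that $\Lambda_N(h)\ge\xi$ and $|\Lambda_N(v)-1|>\eta$ for some prefix $v$ of that window is at most $12\ln(2/\xi)/(J\eta^2)$.*

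*Proof.* The ratio $\Lambda_t$ of the history at time $t$ is a nonnegative supermartingale with initial mean at most $1$. So $\ln(\xi+\Lambda_t)$ is a supermartingale whose expected total decrease is at most $\ln(2/\xi)$.

In a window starting at $t$, let $\tau$ be the time of the first deviation, or the end of the window if there is none. The logarithm changes by $\ln(1+u)$ between $t$ and $\tau$, where $u=(\Lambda_\tau-\Lambda_t)/(\xi+\Lambda_t)$ has nonpositive mean. We always have $\ln(1+u)\le u$. On the stated event $|u|\ge\eta/2$, so $\ln(1+u)\le u-\eta^2/12$. Summing over the windows proves the claim. □

A *probe* $\omega$ specifies an instance $\Theta_\omega$ and a stationary deterministic policy $\pi_\omega$. Given a finitely supported distribution $\nu$ of probes, define a randomized policy $\sigma$ as follows. A *block* draws a fresh probe and follows its policy for an independent, uniform number of steps in $\{1,\dots,2D\}$. A *segment* is $n$ blocks, and a *window* is $m$ segments. The policy $\sigma$ runs $J$ windows, and so takes at most $H_0$ steps.

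Consider this experiment.

- Draw $\Psi\sim\mu$ and a model $M$ from $\Psi$. Run $\sigma$ in $M$ up to the start of a uniformly chosen window, obtaining a history $h$.
- Independently draw $\omega\sim\nu$. Continue in $M$ for $m$ *planted* segments. In each, one uniformly chosen block uses $\omega$ in place of a fresh probe. Let $x_i$ be the last pair of that block in segment $i$.

Let $w_N$ be the posterior weight of $N\in\Theta_\omega$ given $h$. Use the prior weight if $\Theta_\omega(h)=0$.

**Lemma 2.** *If $\mu$ is settled and the law of $\Theta_\omega$ is at most $8\mu$, then*

$$\mathbb E\left[\frac1m\sum_{i=1}^m\sum_{N\in\Theta_\omega}w_N\,d_{x_i}(N,M)\right]=O(\beta),$$

*where the constant is absolute and does not depend on $c$.*

*Proof.* Write $\Theta=\Theta_\omega$.

*Step 1: tilted segments.* Fix $M$ and a start state. Let $Q$ be the law of an ordinary segment $\tau$, which records the path and block boundaries but not the probes. Let $x^k$ be the last pair of block $k$. Let $q_k$ be its law, and $q_k^\omega$ its law when block $k$ uses $\omega$. Define a law on $(k,\tau)$ by

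$$Q^\omega(k,\tau)=\tfrac1n\,Q(\tau)\,g,\qquad g=q_k^\omega(x^k)/q_k(x^k).$$

We call $x^k$ the *marked* pair. This law has four properties.

(a) Since $\mathbb E_\omega q_k^\omega=q_k$, we have $\mathbb E_\omega Q^\omega(k,\tau)=Q(\tau)/n$.

(b) Given everything up to the marked pair, its outcome is drawn from $M$ and the remaining blocks are ordinary. So the marked pair and the end state have the same joint law as in a planted segment.

(c) We have $\mathbb E_\omega\mathbb E_{Q^\omega}\,g=\frac1n\sum_{k,x}\mathbb E_\omega[q_k^\omega(x)^2]/q_k(x)\le SA$.

(d) Averaged over $\omega$, the end-state laws under $Q^\omega$ and $Q$ are within $\sqrt{\ln S/(2n)}$ in total variation. Indeed, the $n$ probes of an ordinary segment are independent, so their mutual informations with the end state sum to at most $\ln S$. Now apply (b), Pinsker's inequality and Jensen's inequality.

By (b), we may replace the planted segments by successive tilted segments $(k_i,\tau_i)$, with marked pairs $x_i$.

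*Step 2: splicing.* Alongside each $\tau_i$, draw an ordinary segment $\tau_i^0$ from the same start state, with the two end states maximally coupled. Round $i$ *succeeds* if the end states agree and $g\le G$. Let $\mathcal A$ be the event that all $m$ rounds succeed.

Restricted to success, the law of $\tau_i^0$ is at most $Q$, and the law of $(k_i,\tau_i)$ is at most $\min\{Q^\omega,GQ/n\}$. In particular, restricted to success in all earlier rounds, the joint law of $\omega$, $M$ and the current state is dominated by one in which $\omega$ is independent of the other two. Hence (c) and (d) give

$$\Pr(\mathcal A^c)\le m\left(\sqrt{\ln S/(2n)}+SA/G\right)\le2\beta.$$

On $\mathcal A$, for $I\subseteq\{1,\dots,m\}$ with $|I|\le2$, let $u^I$ be the window that uses $\tau_i$ for $i\in I$ and $\tau_i^0$ otherwise. Let $\Pr_0$ describe the experiment in which $h$ is followed by an ordinary window, with $\omega$ and uniform indices $k_i$ drawn independently. Multiplying the bounds above over the rounds gives, for any event $\mathcal E$ concerning $\Psi,M,h,\omega$, the window and $(k_i)_{i\in I}$,

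$$\Pr(\mathcal A,\ \mathcal E\text{ holds for }u^I)\le G^{|I|}\Pr\nolimits_0(\mathcal E).\tag{3}$$

If $|I|=1$ and $\mathcal E$ does not involve $\omega$, the factor $G$ can be omitted: use the bound $Q^\omega$ and integrate out $\omega$ by (a).

*Step 3: a good event.* The *test paths* are the empty path, the windows $u^I$, and for each $i$ the prefix $v_i$ of $u^{\{i\}}$ that stops just before the marked step. There are at most $2m^2$ of them. Call a model $N$ *live* if $\Lambda_N(h)\ge\xi$, and *dead* otherwise. With probability $1-O(\beta)$, the event $\mathcal A$ holds together with the following.

(i) Each live $N\in\Theta$ has $|\Lambda_N(v)-1|\le\eta$ on all prefixes $v$ of $u^\emptyset$. Each live $N\in\Psi$ has this property on all prefixes of every $u^I$ with $|I|\le1$.

(ii) Each dead $N$ in $\Theta$ or $\Psi$ has $\Lambda_N(hv)\le\eta/K$ for every test path $v$.

(iii) Every test path $v$ satisfies $|\Theta(hv)-\Psi(hv)|/M(hv)\le\eta/K$.

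For (i), Lemma 1 and the versions of (3) without a factor $G$ bound the failure probability by $12(m+2)K\ln(2/\xi)/(J\eta^2)=O(\beta)$.

For (ii), under $\Pr_0$ a dead model's ratio has conditional mean at most $\xi$. Markov's inequality and (3) bound the failure probability by $2m^2G^2\cdot2K\cdot K\xi/\eta=4\beta$.

For (iii), work under $\Pr_0$ and condition on the randomness of $\sigma$, the window index and the $k_i$. Then $hv$ is the history at a fixed time of a deterministic policy $\pi$ that is independent of $(\Theta,\Psi,M)$. The mean of the ratio in (iii), given these three, is at most $2\,\mathrm{TV}(P^\pi_\Theta,P^\pi_\Psi)$. By (2), this averages to at most $16\xi$. So the failure probability is at most $2m^2G^2\cdot16K\xi/\eta=O(\beta)$.

*Step 4: a rank argument.* Work on the good event. Put $Z=\Psi(h)/M(h)$. Since $M\in\Psi$, we have $Z\ge1/K$.

By (i), each live $N\in\Psi$ has $\Lambda_N(v)=1+O(\eta)$ on every test path. For $|I|=2$ this follows from

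$$\Lambda_N(u^{\{i,j\}})=\Lambda_N(u^{\{i\}})\,\Lambda_N(u^{\{j\}})/\Lambda_N(u^\emptyset).$$

By (ii), dead models contribute at most $\eta Z$ to each of $\Psi(hv)/M(hv)$ and $\Theta(hv)/M(hv)$. So the first ratio is $Z(1+O(\eta))$, and by (iii) so is the second. Dividing by $\Theta(h)/M(h)$ gives

$$\sum_{N\in\Theta\text{ live}}w_N\Lambda_N(v)=1+O(\eta)\quad\text{for every test path }v.\tag{4}$$

Put $X_{iN}=\Lambda_N(\tau_i)$, and let $U_{iN}$ be the ratio on the part of $\tau_i$ before the marked step. For live $N\in\Theta$, property (i) shows that any consecutive run of ordinary segments has ratio $1+O(\eta)$. A test path contains at most three such runs, and all terms in (4) are nonnegative. Therefore each of

$$\sum_{\rm live}w_N,\qquad\sum_{\rm live}w_NU_{iN},\qquad\sum_{\rm live}w_NX_{iN},\qquad\sum_{\rm live}w_NX_{iN}X_{jN}\quad(i\ne j)\tag{5}$$

equals $1+O(\eta)$.

The vectors $z_i=\big(\sqrt{w_N}(X_{iN}-1)\big)_{N\text{ live}}$ thus satisfy $|\langle z_i,z_j\rangle|\le c'\eta$ for $i\ne j$, with $c'$ absolute. At most $K$ of them have $\|z_i\|^2>c'K\eta$. Otherwise, $K+1$ vectors in dimension at most $K$ would have a strictly diagonally dominant, hence nonsingular, Gram matrix.

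Define $f_i=\sum_{\rm live}w_N(1-X_{iN})_+$. By Cauchy–Schwarz, $f_i\le\min\{1,\|z_i\|\}$. So on the good event

$$\frac1m\sum_if_i\le\frac Km+\sqrt{c'K\eta}=O(\beta).\tag{6}$$

*Step 5: the marked step.* Let $\mathbb E_i$ condition on $\Psi,M,h,\omega$ and the tilted segments up to $x_i$, excluding its outcome. Fix $N$, and write $U=U_{iN}$, $X_{iN}=UR$ and $d=d_{x_i}(N,M)$, where $R$ is the ratio from the marked step onward.

By (b) and concavity, $\mathbb E_iR\le1$ and $\mathbb E_i\min\{1,R\}\le1-d$. So $\mathbb E_i\min\{1,UR\}$ is at most $\min\{1,U\}$, and also at most $\max\{1,U\}-d$. Adding the two bounds gives

$$d\le2\,\mathbb E_i(1-X_{iN})_++U_{iN}-1.$$

Let $o_i$ be $\sum_{\rm dead}w_N+\sum_{\rm live}w_N(U_{iN}-1)$, clipped to $[0,1]$. Since distances are at most $1$,

$$\sum_Nw_N\,d_{x_i}(N,M)\le2\,\mathbb E_if_i+o_i.$$

Average over $i$ and take expectations. On the good event, (6) holds and (5) gives $o_i=O(\eta)$. Its complement has probability $O(\beta)$, and $f_i,o_i\le1$ always. □

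**Lemma 3.** *Two independent draws from a settled $\mu$ are within distance $\alpha$ with probability at least $3/4$.*

*Proof.* Suppose not. By symmetry, for independent $\Theta,\Phi\sim\mu$, with probability at least $1/8$ some $N\in\Theta$ is farther than $\alpha$ from every model of $\Phi$.

Define a probe by drawing $(\Theta,\Phi)$ conditionally on this event, taking the first such $N$, and choosing $N'\in\Phi$ uniformly. Pick $x^*$ with $d_{x^*}(N,N')>\alpha$, and let $\pi_\omega$ be the navigation policy of $N$ for $x^*$. The laws of $\Theta$ and $\Phi$ are both at most $8\mu$.

Run $\pi_\omega$ for $2D$ steps in any model $M$ from any state. We claim that the expected sum of $d_x(N,M)+d_x(N',M)$ over the pairs played is at least $\alpha/4$. This is clear if the expected sum of $d_x(N,M)$ is at least $1/4$. Otherwise the runs in $M$ and $N$ are within $1/4$ in total variation. Then $x^*$ is played in $M$ with probability at least $1/4$, and the triangle inequality at $x^*$ proves the claim.

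The planted block has uniform length, so its last pair contributes at least $\alpha/(8D)$ in conditional expectation. Apply Lemma 2 to the same experiment twice, once with $\Theta_\omega=\Theta$ and once with $\Theta_\omega=\Phi$. Writing $w,w'$ for the two posteriors, we obtain

$$\frac\alpha{8D}\,\mathbb E[w_Nw'_{N'}]=O(\beta).$$

Since $N'$ is uniform given $(\Theta,\Phi,h)$, we have $\mathbb E[w_Nw'_{N'}]\ge\mathbb E[w_N]/K$. If $h$ were generated by $\Theta$, the mean of $w_N$ would be $p_N\ge1/K$. It is generated by $\Psi$, and by (2) this changes the mean by at most $8\xi\le1/(2K)$. Hence $\alpha/(16DK^2)=O(\beta)$, which is false for small $c$. □

**Lemma 4.** *Using polynomially many tasks for $H_0$ steps each, one can find, with probability $1-\delta'$, at most $C$ guides of diameter at most $D$ such that every $M\in\mathcal M$ is within $1/(8D)$ of a guide.*

*Proof.* Group the instances by their number of models and by a grid of side $\kappa$ on their parameters. Choose one instance from each nonempty cell. This net $\mathcal N$ has $\ln|\mathcal N|=O(KS^2A\ln(1/\kappa))$.

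Run the routine of Stage 1 with the truth drawn from any prior on $\mathcal N$. When (2) fails, the average distance from $P^\pi_\Theta$ to its posterior mixture exceeds $\xi/2$. By Pinsker's inequality, the task lowers the expected posterior entropy by at least $\xi^2/2$. So the routine uses at most $2\ln|\mathcal N|/\xi^2$ tasks in expectation.

Cap it at $T_0=\lceil40\ln|\mathcal N|/\xi^2\rceil$ tasks. It reaches the cap with probability at most $1/20$. Given the data, the truth and the output are independent posterior draws. By Lemma 3, they are farther apart than $\alpha$ with probability at most $1/4+1/20=0.3$.

There are finitely many deterministic procedures that use $T_0$ tasks of $H_0$ steps and output an element of $\mathcal N$. By the minimax theorem, some mixture of them has error probability at most $0.3$ for every truth in $\mathcal N$. A finite linear program finds this mixture.

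Replacing an arbitrary instance by its representative moves it by at most $S\kappa$. It changes the law of the data by at most $T_0(K+S(H_0+1))\kappa$. Since $T_0$ is logarithmic in $1/\kappa$, an inverse-polynomial $\kappa$ makes these quantities at most $\alpha$ and $0.03$.

Repeat the procedure $O(\ln(1/\delta'))$ times, and select an output that is within $2\alpha$ of more than half of the outputs. With probability $1-\delta'$, more than half are within $\alpha$ of the representative. A selection then exists and is within $4\alpha$ of the truth.

Keep a maximal subset of its models with pairwise distances above $8\alpha$. No two are within $4\alpha$ of the same true model, so there are at most $C$. Each true model is within $12\alpha=1/(8D)$ of one of them. □

**Lemma 5.** *Outside the allotted failure events, each experiment in Stages 2 and 3 and each signature measurement takes at most $H_1=\tilde O(CD/\rho^2)$ steps. These stages use polynomially many tasks and produce at most $C$ centers. Every true signature is within $3r$ of a center. If the signature of $M\in\mathcal M$ is within $5r$ of center $v$, then $d(\hat M_v,M)\le2\rho_0$.*

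*Proof.* *Sampling.* An attempt with a guide within $1/(8D)$ of the truth succeeds with probability at least $1/2-2D/(8D)=1/4$. So that guide is abandoned with probability at most $(3/4)^\ell\le\delta'$ per request. Otherwise $j$ requests take at most $2D\ell(j+C)$ steps. Each answer is a fresh draw, so we may analyze the stages as if every request were answered. By Hoeffding's inequality, all measured signatures are $r$-accurate.

*Stage 2.* Fix a batch of tasks. For a fixed $E$, a task misestimates the probability of $E$ by more than $r$ with probability at most $1/(8K)$. Apply Hoeffding's inequality across tasks, with a union bound over the $4^S$ sets. For every $E$, at most a $1/(4K)$ fraction of the tasks misestimate it. Also, each MDP occurs in at least a $3/(4K)$ fraction.

It follows that every true point $(\text{signature of }M,\ M(E\mid x))$ is popular, and every popular point is within $2r$ of a true point. In particular, at termination,

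$$\text{two MDPs in }\mathcal M\text{ with signatures within }10r\text{ satisfy }d\le\rho.\tag{7}$$

Each new anchor gives two MDPs that differ by at most $14r$ on all earlier anchors and by more than $\rho-4r$ on the new one. Join them by an edge. In a cycle of length $k$, consider the anchor of the earliest edge. The triangle inequality along the other edges gives $\rho-4r<14r(k-1)$, so $k>2\log_2(2K)$. By Lemma 7(c), there are fewer than $2C$ anchors. This bounds the number of rounds, and shows that a task makes $\tilde O(C/\rho^2)$ requests.

*Stage 3.* Every MDP occurs among the first $\tilde O(K)$ tasks, and no two centers come from the same MDP. So there are at most $C$ centers, and each true signature is within $3r$ of one.

Fix a center $v$, and consider the MDPs whose signatures are within $5r$ of $v$. They include the MDP of every task that matches $v$. By (7), they are within $\rho$ of each other. If $\rho>\rho_0$, then $\rho=\Gamma/2$ and there is only one such MDP. In either case they are within $\rho_0$ of each other.

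The MDP that produced $v$ always matches it, so each $x$ receives $\tilde\Omega(S/\rho_0^2)$ samples. Given the tasks' MDPs and measured signatures, these samples are independent. By Hoeffding's inequality over all $E$, their empirical distribution is within $\rho_0$ of an average of those MDPs' distributions at $x$. □

We record what this accuracy implies for values. Navigating to the best state shows that $V^*$ has span at most $D$, and hence at most $W-1$. Suppose $d(\hat M,M)\le2\rho_0$, and let $\hat V$ be the optimal value function of $\hat M$. Applying the two Bellman operators to $V^*$ and using contraction gives

$$\|\hat V-V^*\|_\infty\le\frac{2\rho_0W}{1-\gamma}=\frac\epsilon{800}.\tag{8}$$

So $\hat V$ has span at most $W$. The same argument applied to $\hat V$ shows that an optimal policy of $\hat M$ has value in $M$ within $\epsilon/400$ of $\hat V$. That policy is therefore $\epsilon$-optimal in $M$.

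**Lemma 6.** *Suppose Algorithm 1 is given at most $C$ models, one of which is within $2\rho_0$ of the task's MDP. With probability $1-(C+2)\delta'$, it makes $O\left(\frac{CW\ln^2(2/\delta')}{\epsilon^2(1-\gamma)^2}\right)$ mistakes.*

*Proof.* Give the accurate model the index $\circ$, and let $\mathbb E_t$ be the true conditional expectation at step $t$. The span of $F_t$ is at most $W$, so $|\Delta_t|\le2W$ and $|\lambda\Delta_t|\le1/50$. Both $\Delta_t$ and $\Delta_t-2\lambda\Delta_t^2$ lie in $[-4W,4W]$. Their means under $\hat M_\circ$ and under the truth therefore differ by at most $16W\rho_0=\epsilon_0$.

*The scores.* If $i_t=\circ$, then $F_t\ge V_\circ$ with equality at $s_t$, so $\mathbb E_t\Delta_t\le\epsilon_0$. Thus each $Z_{\circ j}$ is a supermartingale.

Put $u_t=\mathbb E_t[\Delta_t-2\lambda\Delta_t^2]$ and $\chi_t=(u_t-3\epsilon_0)_+$. Let $Z_t$ be the product $\prod_iZ_{i\circ}$ before step $t$. When this product is updated, $u_t\ge\epsilon_0$. When it is not, $\chi_t=0$. For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$ and $\ln(1+z)\ge z-z^2$. Hence $1/Z_t$ is a supermartingale, and

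$$\mathbb E_t\ln(Z_{t+1}/Z_t)\ge\lambda\chi_t.$$

Call $t$ *normal* if $\circ$ is active and $Z_t\ge\delta'$. By Lemma 7(a), all steps are normal with probability $1-(C+1)\delta'$. No score ever exceeds $2/\delta'$. So at a normal step

$$\mathbb E_t\sum_{k\ge0}\chi_{t+k}\le(C+1)\ln(2/\delta')/\lambda.\tag{9}$$

*The value at one step.* Let $P_t,\Sigma_t,X_t,Y_t$ denote $\mathbb E_t\sum_{k\ge0}\gamma^k(\cdot)$ applied, respectively, to

$$(\mathbb E_{t+k}\Delta_{t+k})_+,\qquad\Delta_{t+k}^2,\qquad\chi_{t+k},\qquad\mathbf 1\{\text{a model is deactivated at }t+k\}.$$

Telescoping gives the first inequality below, and the definition of $\chi$ gives the second:

$$F_t(s_t)-V_t^{\mathbf A}\le P_t+\frac{Y_t}{1-\gamma},\qquad P_t\le X_t+\frac{3\epsilon_0}{1-\gamma}+2\lambda\Sigma_t.\tag{10}$$

To bound $\Sigma_t$, let $f_t=F_t-\min F_t\in[0,W]$ and $y=f_t(s_t)-f_t(s_{t+1})$. Then $|\Delta_t-y|\le1$ and $y^2=f_t(s_{t+1})^2-f_t(s_t)^2+2f_t(s_t)y$. So

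$$\mathbb E_t\Delta_t^2\le2+2\,\mathbb E_t[f_t(s_{t+1})^2-f_t(s_t)^2]+4W\big(1+(\mathbb E_t\Delta_t)_+\big).$$

The expected discounted sum of the differences of squares telescopes to at most $W^2(1+Y_t)$. Since $1\le W\le2/(1-\gamma)$,

$$\Sigma_t\le\frac{10W}{1-\gamma}+2W^2Y_t+4WP_t.$$

Substituting in (10) gives $0.92P_t\le X_t+0.23\epsilon+0.08Y_t$. At a normal step, (8) gives $V^*(s_t)\le F_t(s_t)+\epsilon/800$. So a mistake at a normal step implies $X_t+Y_t/(1-\gamma)\ge\epsilon/3$.

*Counting mistakes.* There are at most $C$ deactivations. By (9), from any normal step the expected number of remaining normal mistakes is at most

$$R=\frac3{\epsilon(1-\gamma)}\left(\frac{(C+1)\ln(2/\delta')}\lambda+\frac C{1-\gamma}\right)=O\left(\frac{CW\ln(2/\delta')}{\epsilon^2(1-\gamma)^2}\right).$$

After any normal mistake, the conditional probability of $\lceil2R\rceil$ more is at most $1/2$. Iterating this $\lceil\log_2(1/\delta')\rceil$ times completes the proof. □

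*Proof of Theorem 1.* By Lemmas 4 and 5, phase one uses polynomially many tasks, and each experiment fits within $\max\{H_0,H_1\}$ steps. Count all those steps as mistakes, and bound the remaining mistakes of each such task by Lemma 7(b). The sum is $B$.

In phase two, suppose first that the agent measures signatures. By Lemma 5, every task matches a center, and any matching center gives a $2\rho_0$-accurate model. Its optimal policy is $\epsilon$-optimal. Mistakes therefore occur only during the first $\tilde O(CD/\rho^2)$ steps.

If the agent runs Algorithm 1, Lemmas 5 and 6 give $\tilde O(CW/(\epsilon^2(1-\gamma)^2))$ mistakes per task. The agent chooses the rule with the smaller bound, and $\rho\ge\Gamma/2$. A union bound finishes the proof. □

## 5 LOWER BOUNDS

Both bounds below concern expected mistakes and apply to randomized algorithms. They also constrain high-probability bounds, by taking $\delta=1/(TH)$. The *loss* of an action is $V^*(s)-Q^*(s,a)$. The difference $V^*(s_t)-V_t^{\mathbf A}$ is the expected discounted sum of losses, so any action with loss above $\epsilon$ is a mistake.

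**Theorem 2.** *Let $C\ge2$, $D\ge16$, $\gamma\ge3/4$ and $0\le\Gamma\le1/8$, and let $\epsilon$ be below a small absolute constant. There are $C$ equally likely MDPs satisfying Assumptions 1–3 on which, for all sufficiently large $H$, every algorithm makes*

$$\Omega\left(C\min\left\{\frac D{\Gamma^2},\ \frac{\min\{D,1/(1-\gamma)\}}{\epsilon^2(1-\gamma)^2}\right\}\right)$$

*expected mistakes in each task, even if it knows the MDPs.*

*Proof.* We extend the two-state construction of Jaksch et al. [2010]. Put $L=\min\{D/4,1/(1-\gamma)\}$ and $\kappa=100\epsilon(1-\gamma)\le1$. MDP $i$ starts in *low* and behaves as follows.

- In *low*, the reward is $0$. Action "try $j$" moves to *high* with probability $(1+\kappa\mathbf 1\{j=i\})/L$. Action "test $j$" moves to state $z_j$ with probability $2/D$. Otherwise the agent stays.
- In *high*, the reward is $1$, and the agent returns to *low* with probability $1/L$.
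- In $z_j$, the reward is Bernoulli with mean $1/4+2\Gamma\mathbf 1\{j=i\}$, and the agent returns to *low*.

The diameter and gap assumptions hold. Under "try $i$",

$$V(\text{high})-V(\text{low})=\frac1{1-\gamma+\gamma(2+\kappa)/L}\ge\frac L4,\qquad(1-\gamma)V(\text{low})\ge\frac3{16}.$$

Relative to this policy, any other try loses at least $\kappa/8$, and any test loses at least $3/16-1/D\ge1/8$. So "try $i$" is optimal, and every test is a mistake. Call all other actions in *low* *wrong*.

Earlier tasks are independent of $i$, so consider a single task. Put $n_1=\lfloor c_1CL/\kappa^2\rfloor$ and $n_2=c_1CD/\Gamma^2$, for a small constant $c_1$. If the algorithm makes more than $n_2$ tests in the first $n_1$ steps with probability at least $1/100$, we are done. Otherwise, replace the excess tests by "try 1". This changes the law of those steps by at most $1/100$.

Let $P_i$ be the law of the modified run in MDP $i$, and $P_0$ its law when no index is special. The chain rule gives

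$$\sum_i\mathrm{KL}(P_0\|P_i)=O(n_1\kappa^2/L+n_2\Gamma^2/D)=O(c_1C),$$

where the second term is absent if $\Gamma=0$. So the average of $\mathrm{TV}(P_0,P_i)$ is at most $1/100$.

Under $P_0$, each step in *low* causes at most one expected step elsewhere. So at least $n_1/2$ expected steps are in *low*, and on average over $i$ at least half of these are wrong. The original algorithm therefore takes at least $n_1/5$ wrong actions in expectation.

Let $\phi_t=(1-\gamma)\mathbb E_t\sum_{k\ge0}\gamma^k\mathbf 1\{\text{wrong at }t+k\}\in[0,1]$. For small $\epsilon$,

$$\sum_{t\le n_1}\mathbb E\phi_t\ge\frac{n_1}5-\frac1{1-\gamma}\ge\frac{n_1}6.$$

So at least $n_1/12$ steps have $\phi_t\ge1/12$, in expectation. At each of them, $V^*(s_t)-V_t^{\mathbf A}\ge\kappa/(96(1-\gamma))>\epsilon$. □

**Theorem 3.** *Let $S\ge2$, $A=2$, $\gamma=1/2$ and $\epsilon<1/8$, and put $k=\min\{S-1,\lfloor\sqrt H\rfloor\}$. For every algorithm and every $T$, there are two equally likely MDPs, differing by $1$ in one mean reward, on which it makes at least $T(k-1)/2$ expected mistakes.*

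*Proof.* The states are $1,\dots,S$, and tasks start in state $1$. Action *stay* keeps the state and has Bernoulli$(3/4)$ reward. Action *move* advances one state and has Bernoulli$(1/2)$ reward. In state $S$, both actions act as *stay*. The only exception is a special state $j\le k$, where moving pays $1$ in $M^+$ and $0$ in $M^-$.

The optimal value is $7/4$ at $j$ in $M^+$, and $3/2$ everywhere else. Hence staying at $j$ in $M^+$ loses $1/8$. Every move from a state below $S$ loses at least $1/8$, except the move from $j$ in $M^+$.

The special reward is seen at most once per task, and it is then a fair coin. So the law of all observations, across all tasks, does not depend on $j$. Choose $j$ uniformly from $\{1,\dots,k\}$.

Let $q$ be the probability that a given task contains at least $k$ moves. In that case it has at least $k-1$ mistaken moves. Otherwise it contains at least $k(k-1)$ stays in states $1,\dots,k$. So the expected number of stays at $j$ is at least $(1-q)(k-1)$. These stays precede any information about the task's MDP, so half of them occur in $M^+$ in expectation. The task therefore has at least $(k-1)/2$ expected mistakes. Sum over tasks and fix the worst $j$. □

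## 6 RELATED WORK

The closest results are those of Brunskill and Li [2013, 2015]. The later paper allows an adversarial task order, which we do not. Nguyen and Mehta [2023] study adversarial sequences of separated, communicating MDPs, and explain why a lack of communication obstructs clustering. Theorem 3 gives an obstruction for all algorithms.

When the models are known, Lattimore et al. [2013] obtain $\tilde O(C/(\epsilon^2(1-\gamma)^3))$ mistakes for general environments. For MDPs, Lemma 6 replaces one horizon factor by $W$. Zurek and Chen [2023] prove a similar span dependence for a single MDP with a generative model. Mutti and Tamar [2024] study regret over a known, separated set. Model elimination appears earlier in Dyagilev et al. [2008], and the pairwise tests of Algorithm 1 follow the spirit of Brunskill and Li [2013].

For general latent MDPs, Kwon et al. [2021] prove an $\Omega((SA)^C)$ lower bound, and Kwon et al. [2024] give an upper bound of the form $\mathrm{poly}(S,A)^C$. The latter also run policies on which candidate models disagree, and splice policy segments. Our Lemma 2 needs only two tilted segments at a time, which keeps $C$ out of the exponent. Chen et al. [2024] obtain polynomial bounds with short horizons when the MDPs are separated under every policy, or under an optimal policy with further assumptions. Kausik et al. [2023] cluster short trajectories under mixing assumptions. In our setting the MDPs may differ at a single pair, which the agent must first learn to reach. For latent bandits, where navigation does not arise, Kwon et al. [2022] use a small core set of features, much as we use anchors.

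Several tools are borrowed. The argument through posterior information and minimax duality follows Russo and Van Roy [2016] and Foster et al. [2021]. Growing a set of distinguishing tests follows Angluin [1987]. The count of anchors adapts the girth argument for greedy spanners of Althöfer et al. [1993].

## 7 CONCLUSIONS

Transfer among finitely many unknown MDPs does not require that any task be explored completely, or that the MDPs be separated. Bounded diameter and a minimum task probability suffice for a polynomial one-time cost followed by an optimal per-task cost. Without bounded diameter, no such guarantee holds.

The best exponents in $H_0$ and $B$ remain open, as does a computationally efficient version of Stage 1. We also do not retain the guarantee against negative transfer stated by Brunskill and Li [2013]: a phase-one task may cost up to $\max\{H_0,H_1\}$ mistakes beyond the single-task bound.

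## A STANDARD FACTS

**Lemma 7.**

(a) *(Ville's inequality.) A nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$.*

(b) *[Kakade, 2003; Strehl et al., 2009.] From any start state, with probability $1-\delta'$, R-max makes $\tilde O(S^2A/(\epsilon^3(1-\gamma)^6))$ mistakes.*

(c) *A loopless multigraph with $C$ vertices and at least $2C$ edges has a cycle of length at most $2\log_2(2C)$.*

*Proof of (c).* Parallel edges form a cycle of length two, so assume there are none. Repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree three. Let $k=\lceil\log_2C\rceil$. If there were no cycle of length at most $2k$, a ball of radius $k$ would contain more than $2^k\ge C$ vertices. □
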